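# Tuning a Bounded Number of Probability Tables: A Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Parameter tuning in probabilistic networks is NP$^{\rm PP}$-complete in general. We determine its complexity when the parameters lie in a fixed number of conditional probability tables, which may be of any size. For every fixed arrangement of the parent sets of these tables, tuning is PP-complete if the sets are totally ordered by inclusion. Otherwise it is complete for the class of NP questions about the value of a #P function, and hence hard for the whole polynomial hierarchy under many-one reductions. It follows that a published PP-completeness theorem for tuning, if read without a bound on the number of values per variable, holds exactly when PP = P$^{\#\rm P[1]}$. For a single table, every fixed algebraic constraint on a fixed number of probabilities can be decided in PP. Yet deciding whether a single prior can be tuned so that two observations give different most likely values of a many-valued output is P$^{\#\rm P[1]}$-complete.

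## 1 Introduction

An engineer who adjusts a probabilistic network rarely touches all of it. More often, one or two conditional probability tables (CPTs) are in doubt, and the question is whether other entries in these tables would give the desired output. Chan and Darwiche [4] showed that a single CPT is easy to handle once inference is available, because its parameters do not interact. Later algorithms address several CPTs at once [16].

Kwisthout and van der Gaag [11] proved that tuning is NP$^{\rm PP}$-complete. Their Theorem 4 states that it is PP-complete, and thus no harder than one inference query, if the number of CPTs involved and the indegrees of their nodes are bounded. The argument runs through all extreme settings of the tables, and so needs these to be few. Subsequent complexity results for the related models of credal networks and influence diagrams restrict the topology and the domains [13, 14]. We know of none that settles the case of a few *large* tables, which have exponentially many extreme settings.

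In this paper we ask which tables can be tuned together at the price of one inference query. The answer depends on their parent sets. For a fixed number of tables with nested parent sets, tuning is PP-complete, whatever their size. Two tables with incomparable parent sets, on the other hand, can read off all the binary digits of a probability and then solve an NP problem about these digits. Tuning is then complete for a class that we denote by NP∘#P, which contains the polynomial hierarchy and ⊕P. This happens already when each of the two nodes has one, many-valued, parent. Theorem 4 of [11] therefore needs a bound on the numbers of values, unless PP contains the polynomial hierarchy.

For a single table we find a second boundary. A fixed number of constraints keeps the problem in PP. The problem EVIDENCE MODE TUNING of [11] compares all values of the output variable, and is complete for Toda's class P$^{\#\rm P[1]}$ even if only the prior of one root is tuned.

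Sections 2 and 3 review tuning and the complexity classes involved, and Section 4 defines the problems. Section 5 proves the dichotomy. Section 6 studies a single table and a small second table, and Section 7 concludes.

## 2 Tables and their settings

A probabilistic network consists of an acyclic directed graph and a CPT for each variable $V$. The CPT has a *row* for each configuration of the parent set $\pi(V)$, and this row is a distribution over the values of $V$. Tables are given explicitly and have rational entries. The number of values of a variable is not bounded unless we say so.

A set $\mathbf X$ of entries is designated for tuning, with proportional co-variation. Within a row, the entries in $\mathbf X$ take non-negative values with sum at most 1, and the other entries share the remainder in their original proportions. If the other entries have no mass, the sum must be 1. A row thus ranges over a simplex. Its *corners* are the point masses on the entries in $\mathbf X$ and, if it exists, the normalized distribution on the other entries.

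A *setting* $\mathbf x$ picks a point in each of these simplices, and defines a joint distribution $\Pr_{\mathbf x}$. A *corner setting* picks a corner in each. We use the following standard fact.

**Lemma 1.** *Every $\Pr_{\mathbf x}$ is a convex combination of the distributions of corner settings.*

*Proof.* Draw a corner for each row independently, so that the expected row is the one prescribed by $\mathbf x$. The probability of a joint value assignment is a product of entries from distinct rows. Its expectation is therefore its probability under $\mathbf x$. □

We call the tables of $V_1,\dots,V_k$ *nested* if, after renumbering, $\pi(V_1)\subseteq\dots\subseteq\pi(V_k)$. Conditions of this kind are known to permit backward induction in team decision theory and in influence diagrams [10, 12].

## 3 Complexity theory

Hardness always refers to polynomial-time many-one reductions.

A #P function counts the accepting paths of a non-deterministic polynomial-time machine, and a GapP function is a difference of two #P functions. GapP contains the polynomial-time computable integer functions. It is closed under subtraction and under sums and products of polynomially many uniformly indexed terms. A language is in PP if and only if some GapP function $g$ is positive exactly on its members [6]. Replacing $g$ by $2g-1$, we may assume that $g$ is never zero.

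A *round* is a polynomial number of PP queries, all written down before any of them is answered. We rely on the following extension of the work of Beigel, Reingold and Spielman [3].

**Fact** (Fortnow and Reingold [7]). *PP is closed under constant-round truth-table reductions: a language decidable in polynomial time with a constant number of rounds is in PP.*

We define NP∘#P as the class of languages $L$ for which there are $f\in\#\rm P$ and $A\in\rm NP$ such that

$$w\in L\iff (w,f(w))\in A .$$

Taking $A\in\rm P$ gives P$^{\#\rm P[1]}$, polynomial time with one #P query; see [8] for this class. A single query can return polynomially many #P values, as blocks of digits of one number. We have

$$\mathrm{PP}\subseteq \mathrm P^{\#\mathrm P[1]}\subseteq \mathrm{NP}\circ\#\mathrm P\subseteq \mathrm P^{\rm PP}\subseteq\mathrm{NP}^{\rm PP}.$$

The class P$^{\#\rm P[1]}$ contains ⊕P and, by Toda's theorem [17], the polynomial hierarchy PH. Neither is known to lie in PP, and relative to an oracle even P$^{\rm NP}$ does not [2].

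Probabilities can be turned into counts. Let $\delta$ be the product of the denominators of all entries of all corners, and let $\Lambda=\delta^{\nu}$, where $\nu$ is the number of variables. Then $\Lambda\Pr_{\mathbf a}(\varepsilon)$ is a #P function of the instance, the corner setting $\mathbf a$ and the partial value assignment $\varepsilon$. Conversely, counts can be turned into probabilities.

**Lemma 2.** *Let $g(w,s)$ be a GapP function. Given $w$ and a network with a list $\mathbf S$ of variables, one can add, in polynomial time, fair coins and deterministic binary nodes, including a node $D$, such that*

$$\Pr(D=\mathit{true}\mid \mathbf S=s)=\tfrac12+\gamma\, g(w,s)\in(0,1).$$

*Here $\gamma>0$ does not depend on $s$, and $D$ depends on the old variables only through $\mathbf S$.*

*Proof.* Write $g=f_1-f_2$, where $f_i(w,s)<2^p$ counts the strings of $p$ bits accepted by a circuit that also reads the binary code of $s$. Add $p+1$ coins, nodes for the bits of this code, and nodes for the gates. Let $D$ be the output of the first circuit if the last coin is true, and the negated output of the second otherwise. Then $\gamma=2^{-p-1}$. □

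## 4 Problem definitions

The following problems are from [11]. We consider only settings under which the evidence has positive probability. The *mode* of the output variable is its most likely value, with ties broken by a fixed order.

PARAMETER TUNING
**Instance:** A network, a set $\mathbf X$ of entries, an output variable $C$ with a value $c$, evidence $\mathbf e$, and a rational $q$.
**Question:** Does some setting give $\Pr_{\mathbf x}(c\mid\mathbf e)\ge q$?

PARAMETER TUNING RANGE
**Instance:** The same.
**Question:** Do some two settings give $\Pr_{\mathbf x}(c\mid\mathbf e)-\Pr_{\mathbf x'}(c\mid\mathbf e)\ge q$?

MODE TUNING
**Instance:** The same.
**Question:** Do some two settings give different modes of $C$ given $\mathbf e$?

We call these three the *basic problems*. Two further problems compare observations.

EVIDENCE PARAMETER TUNING RANGE
**Instance:** The same, with two assignments $\mathbf e_1,\mathbf e_2$ to the evidence variables.
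**Question:** Does some setting give $\Pr_{\mathbf x}(c\mid\mathbf e_1)-\Pr_{\mathbf x}(c\mid\mathbf e_2)\ge q$?

EVIDENCE MODE TUNING
**Instance:** As in the previous problem.
**Question:** Is there a setting under which the modes of $C$ given $\mathbf e_1$ and given $\mathbf e_2$ differ?

A *pattern* is an acyclic directed graph with distinguished nodes $V_1,\dots,V_k$, where $k\ge1$. An instance *has* this pattern if its network includes the nodes of the pattern, each $V_i$ has exactly the parents that it has in the pattern, and $\mathbf X$ lies within the tables of $V_1,\dots,V_k$. The rest of the network and the numbers of values are arbitrary.

## 5 Completeness results

For partial value assignments $\varepsilon_1,\dots,\varepsilon_d$, write $p(\mathbf x)=(\Pr_{\mathbf x}(\varepsilon_1),\dots,\Pr_{\mathbf x}(\varepsilon_d))$. A list of corner settings *covers* $\varepsilon_1,\dots,\varepsilon_d$ if every $p(\mathbf x)$ is a convex combination of the vectors $p(\mathbf a)$ with $\mathbf a$ on the list. By Lemma 1, the list of all corner settings always covers.

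The basic problems can be decided on covering lists. If a list covers $(c,\mathbf e)$ and $\mathbf e$, then $\Pr_{\mathbf x}(c\mid\mathbf e)$ is a weighted average of the values $\Pr_{\mathbf a}(c\mid\mathbf e)$ over the listed $\mathbf a$ with $\Pr_{\mathbf a}(\mathbf e)>0$. Its maximum and minimum are thus attained on the list.

For MODE TUNING, say that $c'$ *beats* $c$ under a setting if it is more likely given $\mathbf e$, or equally likely and earlier in the order. The answer is yes if and only if every value $c$ is beaten by some $c'$ under some setting. By the same averaging, if $c'$ beats $c$ under some setting, then it does so under a member of any list that covers $(c,\mathbf e)$, $(c',\mathbf e)$ and $\mathbf e$.

### 5.1 Nested parent sets

We will compute a short covering list in a constant number of rounds. Minkowski sums in fixed dimension have polynomially many vertices [9]. The point here is that we must find these vertices without ever learning their coordinates.

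**Lemma 3.** *Fix $d\ge2$. Let $S_1,\dots,S_m$ be non-empty lists of vectors in $\mathbb Z^d$, given by names from which a fixed GapP function yields the coordinates. In polynomial time with one round, one can list tuples in $S_1\times\dots\times S_m$ whose sums include all vertices of $\operatorname{conv}S_1+\dots+\operatorname{conv}S_m$.*

*Proof.* Let $N$ consist of the unit vectors and all differences of two members of the same list. The hyperplanes orthogonal to the non-zero members of $N$ divide $\mathbb R^d$ into open cells. All linear functionals in one cell order each $S_j$ in the same way, with ties only between equal vectors. Each vertex of the sum is the unique maximizer of an open set of functionals, and hence of all functionals in some cell. It suffices to try one functional from each cell.

The closure of a cell is a full-dimensional polyhedral cone, and it is pointed because it lies in an orthant. It therefore has $d$ linearly independent extreme rays, and a sum of generators of these rays lies in the cell. Each extreme ray is orthogonal to $d-1$ independent members of $N$. It is thus generated by plus or minus their cross product, the vector of signed maximal minors.

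Consider all sums of $d$ signed cross products of $(d-1)$-tuples from $N$. There are at most $(2|N|^{d-1})^d$ such candidates $\lambda$, they can be named in advance, and every cell contains one. Each expression $\lambda\cdot(s-s')$ is a polynomial of degree at most $d$ in the coordinates, and so is a GapP function of the names. In one round, ask for the signs of all these expressions. For each $\lambda$, output a tuple of maximizers. □

**Lemma 4.** *Fix $k$ and $d\ge 2$. If $\mathbf X$ lies in $k$ nested tables, then a list covering $\varepsilon_1,\dots,\varepsilon_d$ can be computed in polynomial time with $k$ rounds.*

*Proof.* Let $\pi(V_1)\subseteq\dots\subseteq\pi(V_k)$, and identify rows with parent configurations. A row $u$ of $V_i$ determines one row of each of $V_1,\dots,V_{i-1}$. Let $a$ be a choice of corners for these $i-1$ rows. A *continuation* chooses a corner for $u$ and for each row of $V_{i+1},\dots,V_k$ that extends $u$.

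Joint value assignments consistent with $u$ use no other tunable rows. Hence the vector

$$\Lambda\cdot\big(\Pr(\varepsilon_1,u),\dots,\Pr(\varepsilon_d,u)\big)$$

depends only on $u$, $a$ and the continuation, and its coordinates are #P functions of these data. Let $P_i(u,a)$ be the convex hull of these vectors over all continuations.

For $i<k$, a continuation consists of a corner $b$ for $u$ and independently chosen continuations for the rows $u'$ of $V_{i+1}$ that extend $u$. These rows partition the event $u$, so

$$P_i(u,a)=\operatorname{conv}\bigcup_b\ \sum_{u'}P_{i+1}\big(u',(a,b)\big).$$

Likewise, the convex hull of all vectors $\Lambda p(\mathbf x)$ is $\sum_u P_1(u)$, by Lemma 1.

We maintain, for every pair $(u,a)$, a list of continuations whose vectors span $P_i(u,a)$. For $i=k$, take all corners of $u$. To pass from $i+1$ to $i$, apply Lemma 3 in parallel to the polynomially many triples $(u,a,b)$, and merge the lists over $b$. A last application treats $\sum_uP_1(u)$. This takes $k$ rounds, and the size grows polynomially in each. □

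**Theorem 5.** *Fix $k\ge1$. The basic problems are PP-complete if $\mathbf X$ lies in $k$ nested tables. They remain in PP if other rows are tunable as well, provided that the number of corner settings of these other rows is bounded by a fixed polynomial.*

*Proof.* For membership, apply Lemma 4 in parallel to every corner setting of the other rows, and merge the lists. By Lemma 1 the result is a covering list. For MODE TUNING, do this for every pair $c,c'$. One further round tests the required inequalities for all listed settings, or pairs of settings. After clearing denominators, these are sign conditions on GapP functions. The Fact of Section 3 now gives membership of PP.

For hardness, let $L\in\rm PP$. Lemma 2 gives a node $D$ that is true with probability above $\frac12$ if $w\in L$, and below $\frac12$ otherwise. As in [11], add a tunable binary root $S$ and put $C=D\wedge S$. Then $\Pr_{\mathbf x}(C=\mathit{true})$ ranges over $[0,\Pr(D=\mathit{true})]$. With $q=\frac12$, each basic problem has answer yes if and only if $w\in L$. □

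In particular, one arbitrary table together with logarithmically many further parameters can be tuned in PP.

### 5.2 Incomparable parent sets

We first give NP∘#P a normal form, a weighted MAX-2-SAT problem in which some weights are counts.

**Lemma 6.** *Let $L\in\mathrm{NP}\circ\#\mathrm P$. From $w$ one can compute in polynomial time clauses $K_1,\dots,K_m$, of one or two literals each, over variables $z_1,\dots,z_n$, with the following property. There are weights $\omega_u\ge0$ and a threshold $\tau$, given by GapP functions of $w$ and $u$, such that the maximum total weight of the satisfied clauses is $\tau$ if $w\in L$, and at most $\tau-1$ otherwise.*

*Proof.* Let $f=f(w)<2^t$ be the count. Construct a circuit of NAND gates that reads $t$ bits $z_1,\dots,z_t$ and a witness, and that accepts for some witness exactly if $(w,\sum_i2^{i-1}z_i)\in A$.

Introduce 0–1 variables for the inputs and gates, and a slack variable for each gate. A gate $y$ with inputs $y',y''$ is correct if and only if $y'+y''+2y-s=2$ for some value of its slack $s$. Add the equation saying that the output is 1, and the equation $\sum_{i\le t}2^{i-1}z_i=f$. Let $R(z)$ be the sum of the squared residuals of all equations. It is a non-negative integer, and it has a zero if and only if $w\in L$.

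Expand $-R$, using $z_i^2=z_i$. The count occurs only in the terms $2^ifz_i$ and $-f^2$; all other coefficients are explicit. Write $[K]$ for the truth value of a clause. For $\alpha>0$ we have

$$\alpha z_iz_j=\alpha[z_i\vee\neg z_j]+\alpha[z_j]-\alpha,$$

$$-\alpha z_iz_j=\alpha[\neg z_i\vee\neg z_j]-\alpha,\qquad -\alpha z_i=\alpha[\neg z_i]-\alpha .$$

Linear terms with non-negative coefficients are weighted unit clauses already. Collecting the constants gives $-R(z)=\sum_u\omega_u[K_u]-\tau$, as required. □

We now build two networks from these clauses. In both, $U$ is a uniform root whose values are the clause indices. The nodes $V_1$ and $V_2$ have entirely tunable tables, and all other tables are fixed.

*The parallel construction* has arcs $U\to V_1$ and $U'\to V_2$, where $U'$ is a uniform root with values $1,\dots,n$. The binary node $V_1$ selects the first or second literal of clause $U$; a unit clause repeats its literal. The binary node $V_2$ gives a truth value to the variable $z_{U'}$. For $(U,V_1,U',V_2)=(u,v,j,b)$, define

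$$g=2mn\,\omega_u\cdot[\text{putting }z_j=b\text{ makes literal }v\text{ of }K_u\text{ true}]-2\tau+1 .$$

This is a team decision problem of the kind whose explicit version Tsitsiklis and Athans proved NP-complete [18].

*The serial construction* has arcs $U\to V_1\to V_2$. Now $V_1$ has values $1,\dots,n$ and selects a variable, to which the binary node $V_2$ gives a truth value. For $(U,V_1,V_2)=(u,j,b)$, define

$$g=2m\,\omega_u\cdot[\text{putting }z_j=b\text{ makes a literal of }K_u\text{ true}]-2\tau+1 .$$

In both cases, apply Lemma 2 to $g$ and take the resulting node $D$ as the output $C$. There is no evidence, and $q=\frac12$.

**Theorem 7.** *For every fixed $k\ge2$, the basic problems are NP∘#P-complete if $\mathbf X$ lies in $k$ tables. Hardness holds without evidence, for two tables arranged either as $U\to V_1$, $U'\to V_2$ or as $U\to V_1\to V_2$, where $V_1$ and $V_2$ have no other parents.*

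*Proof.* For membership, choose a row $u_i$ and one of its corners in each of the $k$ tables. The number $\Lambda\Pr(\varepsilon,u_1,\dots,u_k)$ is the same for all corner settings that use these corners. There are polynomially many such choices, and polynomially many relevant events $\varepsilon$, namely $\mathbf e$ and the events $(c,\mathbf e)$. One #P query returns all these numbers.

From them, $\Pr_{\mathbf a}(\varepsilon)$ can be computed in polynomial time for any corner setting $\mathbf a$, by summing over the rows. An NP machine then guesses and checks the corner settings that witness a positive answer.

For hardness, consider either construction. We have $\Pr_{\mathbf x}(C=\mathit{true})=\frac12+\gamma\,\mathbb E_{\mathbf x}[g]$, and by Lemma 1 the maximum is attained at a corner setting. In such a setting the table of $V_2$ is a truth assignment $z$. Given $z$, the best table for $V_1$ selects a true literal, or its variable, in every clause that has one. Then

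$$\mathbb E[g]=2\Big(\sum_u\omega_u[K_u]-\tau\Big)+1 .$$

By Lemma 6, the maximum of $\Pr_{\mathbf x}(C=\mathit{true})$ exceeds $\frac12$ if $w\in L$, and is less than $\frac12$ otherwise. This proves hardness of PARAMETER TUNING.

For the other two problems, give $V_1$ an extra value *off*, and replace the output by $C\wedge[V_1\ne\mathit{off}]$. Choosing *off* in a row makes the output false for that value of $U$. The maximum is therefore unchanged, and the minimum becomes 0. The range is at least $\frac12$, and the mode can change, exactly if $w\in L$. □

PARAMETER TUNING remains hard for two tables if all variables are binary and the indegree is logarithmic. To see this, pad $m$ and $n$ to powers of two in the parallel construction, and replace $U$ and $U'$ by fair coins.

**Corollary 8 (dichotomy).** *Fix a pattern. On instances having this pattern, each basic problem is PP-complete if the parent sets of the distinguished nodes are totally ordered by inclusion, and NP∘#P-complete otherwise.*

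*Proof.* The upper bounds are in Theorems 5 and 7. For the lower bounds we embed a construction in the pattern. Unused nodes of the pattern get a single value, and fixed tables ignore any additional parents.

In the nested case, let $V_1$ play the role of $S$ in Theorem 5. Otherwise, let $V_i,V_j$ have incomparable parent sets.

- If they are adjacent, say $V_i\in\pi(V_j)$, choose $U\in\pi(V_i)\setminus\pi(V_j)$. By acyclicity $U\ne V_j$, so the serial construction fits.
- If not, choose $U\in\pi(V_i)\setminus\pi(V_j)$ and $U'\in\pi(V_j)\setminus\pi(V_i)$. The four nodes are distinct, and the parallel construction fits. □

We can now say exactly when Theorem 4 of [11] holds in its stated generality.

**Corollary 9.** *With no bound on the numbers of values, the following are equivalent:*

1. *PARAMETER TUNING is in PP for all fixed bounds on the number of tunable tables and on their indegrees;*
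2. *it is in PP for two tables of indegree one;*
3. *PP = P$^{\#\rm P[1]}$.*

*Each of them implies that PH and ⊕P are contained in PP.*

*Proof.* Clearly 1 implies 2, and 2 implies 3 by Theorem 7. Assume 3. Then the bits of any #P function can be obtained in one round, and an NP question about them can be asked in a second round. Hence NP∘#P ⊆ PP, and 1 follows from Theorem 7. The last claim follows from 3 and Toda's theorem. □

A table with $r$ rows can have $2^r$ or more corner settings, and bounded indegree bounds $r$ only if the parents have boundedly many values. Under that additional assumption, the theorem of [11] is correct and is a case of Theorem 5.

## 6 Restricted problem variants

We now look at the two sides of the boundary more closely. We consider richer constraints on a single table, and then the size that a second table needs in order to cause difficulty.

### 6.1 A single table

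With one table, $p(\mathbf x)$ is an affine function of the setting [4]. Its range is then a polytope, and a covering list describes the range exactly.

**Theorem 10.** *Fix a first-order formula $\Phi(p_1,\dots,p_d,q)$ over the ordered field of reals. If $\mathbf X$ lies in one table, then deciding whether some setting satisfies $\Phi(p(\mathbf x),q)$, for given $\varepsilon_1,\dots,\varepsilon_d$ and rational $q$, is in PP. In particular, for one table, EVIDENCE PARAMETER TUNING RANGE is PP-complete, and so is EVIDENCE MODE TUNING if $C$ has a bounded number of values.*

*Proof.* We may assume $d\ge2$. Compute a covering list in one round, by Lemma 4. By Carathéodory's theorem, the range of $p$ is the union of the convex hulls of the $(d+1)$-tuples of listed vectors.

The statement that such a hull contains a point satisfying $\Phi$ is a fixed first-order formula in $q$ and the coordinates of the tuple. By Tarski's quantifier elimination, it is a fixed Boolean combination of polynomial sign conditions. After clearing denominators, these concern GapP functions. A second round evaluates them for all tuples, which proves membership.

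The two named problems involve $4$ and $2|C|$ probabilities, respectively. For their hardness, use the network from Theorem 5, with $S$ a fair coin whose two values are $\mathbf e_1$ and $\mathbf e_2$. □

If $C$ has many values, prescribing its mode is a linear program with many constraints. We show that a linear program that is given $f$ and $f^2$ can recover the digits of $f$. The sawtooth expansion of the square behind this appears in [19], and its use in linear constraints in [1]. The simulation of circuits by linear programs goes back to [5].

**Lemma 11.** *Let $L\in\mathrm P^{\#\rm P[1]}$. For each $w$ there is a system $My\le h$ of polynomial size that is feasible if and only if $w\in L$. The integer matrix $M$ is computable in polynomial time, the entries of $h$ are GapP functions, and all solutions lie in $[0,2^t]^n$ for a polynomially bounded $t$.*

*Proof.* Let $f<2^t$ be the count. For an integer $F$ with $0\le F\le2^t$, put $r_{t+1}=F$ and consider the following constraints on $r_1,\dots,r_t$:

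$$0\le r_i\le r_{i+1},\qquad r_i\le 2^i-r_{i+1}\qquad(1\le i\le t),\tag{1}$$

$$\sum_{i=1}^t2^{i-1}r_i\ \ge\ F(2^t-F).\tag{2}$$

We claim that their only solution is $r_i=\rho_i(F)$, the distance from $F$ to the nearest multiple of $2^i$. Note that $\rho_{t+1}(F)=F$ and $\rho_i=\min(\rho_{i+1},2^i-\rho_{i+1})$.

Let $\varphi_i(r)=r(2^i-r)$. This function is symmetric about $2^{i-1}$ and strictly increasing below it. Hence (1) implies

$$\varphi_i(r_{i+1})\ \ge\ \varphi_i(r_i)\ =\ 2^{i-1}r_i+\varphi_{i-1}(r_i),$$

with equality exactly if $r_i=\min(r_{i+1},2^i-r_{i+1})$. Chaining these inequalities gives

$$F(2^t-F)\ \ge\ \sum_{i=1}^t2^{i-1}r_i+r_1(1-r_1).$$

Since (1) gives $0\le r_1\le1$, constraint (2) forces equality throughout, so $r_i=\rho_i(F)$. Conversely, these values satisfy (1) and (2), because $\rho_1(F)\in\{0,1\}$. This proves the claim.

Take one copy of the constraints for $F=f$, with variables $r_i$, and one for $F=f+1$, with variables $r'_i$. The difference $\rho_i(f+1)-\rho_i(f)$ is $1$ if the digit of $f$ of weight $2^{i-1}$ is 0, and is $-1$ otherwise. The linear equations $2z_i=1+r_i-r'_i$ therefore force $z_1,\dots,z_t$ to be the digits of $f$.

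Finally, take a NAND circuit that decides $w\in L$ from these digits. For each gate $y$ with inputs $y',y''$, impose

$$0\le y\le1,\qquad y\ge1-y',\qquad y\ge1-y'',\qquad y\le2-y'-y''.$$

By induction these force the correct Boolean values. Require the output to be 1. The count occurs only on the right-hand sides, in polynomials of degree at most two. □

**Theorem 12.** *EVIDENCE MODE TUNING for one table is P$^{\#\rm P[1]}$-complete if the number of values of $C$ is unbounded. Hardness holds even if the table is the prior of a root.*

*Proof.* For membership, one #P query gives the coefficients of all the affine functions $\Pr_{\mathbf x}(c,\mathbf e_1)$ and $\Pr_{\mathbf x}(c,\mathbf e_2)$, as in Theorem 7. For each pair $c_1\ne c_2$, the requirement that these are the two modes is a system of weak and strict linear inequalities. Such systems can be solved in polynomial time.

For hardness, take the system of Lemma 11, with $m$ inequalities and $n$ variables. Let $x=(x_0,\dots,x_n)$ be a probability vector and substitute $y_j=n2^tx_j$ for $j\ge1$. Every solution $y$ arises in this way. Inequality $i$ becomes $\sum_jG_{ij}x_j\ge0$, where

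$$G_{i0}=h_i,\qquad G_{ij}=h_i-n2^tM_{ij}\quad(j\ge1).$$

Thus $w\in L$ if and only if $v=\max_x\min_i\sum_jG_{ij}x_j$ is non-negative.

Let $H\ge1$ be a computable bound of polynomial length on all $|G_{ij}|$. By Cramer's rule, $v$ is a rational number with denominator at most $\Delta=(n+2)!\,H^{n+2}$. Put $G'_{ij}=2\Delta G_{ij}+1$ and $\ell_i(x)=\sum_jG'_{ij}x_j$. If $w\in L$, some $x$ makes all $\ell_i(x)$ positive. If $w\notin L$, every $x$ makes some $\ell_i(x)$ negative.

The network has a tunable root $V$ with prior $x$, a uniform root $C$ with values $0,\dots,m$, and a fair coin $S$. Put $G'_{0j}=0$. Lemma 2 gives a node $D$ with

$$\Pr(D=\mathit{true}\mid C=i,V=j)=\tfrac12-\gamma G'_{ij}.$$

Add the deterministic node $E=D\wedge(S\vee[C\ne0])$. In both observations $E$ is true; $S$ is true in $\mathbf e_1$ and false in $\mathbf e_2$.

Up to a common factor, a value $i\ge1$ of $C$ has joint probability $\frac12-\gamma\ell_i(x)>0$ with either observation. The value $0$ has joint probability $\frac12$ with $\mathbf e_1$, and $0$ with $\mathbf e_2$.

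If all $\ell_i(x)$ are positive, then 0 is the mode given $\mathbf e_1$ but not given $\mathbf e_2$. If some $\ell_i(x)$ is negative, then the most likely values are non-zero and are the same for both observations. So the modes can be made to differ if and only if $w\in L$. □

### 6.2 A small second table

Theorem 5 allows a second binary table to have logarithmically many rows. The PP machines of [11] choose a setting, draw a sample from the network, and need only be right with probability above one half. We show, without any complexity assumption, that sampling cannot get beyond the logarithmic bound. The argument is the degree bound for parity of Minsky and Papert [15].

**Proposition 13.** *For each $t\ge1$ there are $2^{t+1}$ instances of PARAMETER TUNING, of size polynomial in $t$, with two tunable tables of binary nodes, one of which has $t$ rows. They differ only in the common prior of two fixed binary roots. Suppose that a randomized procedure knows everything except this prior, draws at most $s$ samples under settings of its choice, and accepts with probability above $\frac12$ exactly on the positive instances. Then $s\ge2^t$.*

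*Proof.* For $0\le f<2^{t+1}$, let

$$R(z)=\Big(f-1-\sum_{i=1}^t2^iz_i\Big)^2 .$$

This has a zero if and only if $f$ is odd. Expand it into clauses as in Lemma 6, and form the function $g$ of the parallel construction. It is a polynomial of degree two in $f$, with explicit coefficients.

Add binary roots $A,A'$, each equal to 1 with probability $\theta=f/2^{t+1}$. In $g$, replace $f^2$ by $4^{t+1}AA'$ and the linear occurrences of $f$ by $2^{t+1}A$. This leaves $\mathbb E_{\mathbf x}[g]$ unchanged. Give $C$ the parents $U,V_1,U',V_2,A,A'$ and the explicit table $\frac12+\gamma g$, for a sufficiently small $\gamma>0$. With $q=\frac12$, the instance is positive if and only if $f$ is odd.

Given the values of $A$ and $A'$ in all samples, the behavior of the procedure does not depend on $\theta$. Its acceptance probability is therefore a polynomial in $\theta$ of degree at most $2s$. For small $\eta>0$, this polynomial lies alternately below and above $\frac12+\eta$ at $2^{t+1}$ points. Hence $2s\ge2^{t+1}-1$. □

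## 7 Conclusion

We have classified the basic tuning problems for every fixed pattern of tunable tables. Nested parent sets give PP-completeness, and any incomparable pair gives NP∘#P-completeness. For a single table, a fixed number of constraints can be decided in PP, while comparing the modes of a many-valued output is P$^{\#\rm P[1]}$-complete.

These distinctions concern many-one reductions, and our hard instances use exponentially small margins. With unrestricted adaptive access to exact inference, all the problems classified here can be solved in polynomial time. What the dichotomy identifies is when a tuning question can be compiled into a single threshold query.

We have not treated the variants of [11] that bound the distance between two settings, nor given upper bounds for the two evidence variants with several tables. For one table, it also remains open how EVIDENCE MODE TUNING behaves when the number of output values grows slowly with the size of the network.

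## References

[1] B. Beach, R. Hildebrand, and J. Huchette. Compact mixed-integer programming formulations in quadratic optimization. *Journal of Global Optimization*, 84, 2022.

[2] R. Beigel. Perceptrons, PP, and the polynomial hierarchy. *Computational Complexity*, 4, 1994.

[3] R. Beigel, N. Reingold, and D. Spielman. PP is closed under intersection. *Journal of Computer and System Sciences*, 50, 1995.

[4] H. Chan and A. Darwiche. Sensitivity analysis in Bayesian networks: From single to multiple parameters. In *Proceedings of UAI*, 2004.

[5] D. Dobkin, R. J. Lipton, and S. Reiss. Linear programming is log-space hard for P. *Information Processing Letters*, 8, 1979.

[6] S. Fenner, L. Fortnow, and S. Kurtz. Gap-definable counting classes. *Journal of Computer and System Sciences*, 48, 1994.

[7] L. Fortnow and N. Reingold. PP is closed under truth-table reductions. *Information and Computation*, 124, 1996.

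[8] F. Green, J. Köbler, K. Regan, T. Schwentick, and J. Torán. The power of the middle bit of a #P function. *Journal of Computer and System Sciences*, 50, 1995.

[9] P. Gritzmann and B. Sturmfels. Minkowski addition of polytopes: Computational complexity and applications to Gröbner bases. *SIAM Journal on Discrete Mathematics*, 6, 1993.

[10] Y.-C. Ho and K.-C. Chu. Team decision theory and information structures in optimal control problems, Part I. *IEEE Transactions on Automatic Control*, 17, 1972.

[11] J. Kwisthout and L. C. van der Gaag. The computational complexity of sensitivity analysis and parameter tuning. In *Proceedings of UAI*, 2008. arXiv:1206.3265.

[12] S. L. Lauritzen and D. Nilsson. Representing and solving decision problems with limited information. *Management Science*, 47, 2001.

[13] D. D. Mauá, C. P. de Campos, A. Benavoli, and A. Antonucci. On the complexity of strong and epistemic credal networks. In *Proceedings of UAI*, 2013.

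[14] D. D. Mauá, C. P. de Campos, and M. Zaffalon. Solving limited memory influence diagrams. *Journal of Artificial Intelligence Research*, 44, 2012.

[15] M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.

[16] B. Salmani and J.-P. Katoen. Finding an ε-close minimal variation of parameters in Bayesian networks. In *Proceedings of IJCAI*, 2023.

[17] S. Toda. PP is as hard as the polynomial-time hierarchy. *SIAM Journal on Computing*, 20, 1991.

[18] J. N. Tsitsiklis and M. Athans. On the complexity of decentralized decision making and detection problems. *IEEE Transactions on Automatic Control*, 30, 1985.

[19] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94, 2017.
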